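\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true, linkcolor=magenta, citecolor=magenta, urlcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}

\title{Generic logarithmic Voronoi cells are polytopes\\ or have transcendental boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a closed semialgebraic model in the open probability simplex. We prove that the logarithmic Voronoi cell at a generic point is either a polytope or has a transcendental boundary piece. For one-dimensional models this holds at every point. The transcendental case occurs on a nonempty open set of smooth points for matrices of rank, or nonnegative rank, at most $r\geq2$ in codimension at least two, and for the algebraic model of mixtures of two binomial distributions with at least five trials. It also occurs for generic positive-dimensional complete intersections of two or more nonlinear hypersurfaces, unless all positive data have a unique maximum likelihood estimate. Finally, for a curve in the triangle defined over $\Q$, every interior endpoint of a one-dimensional cell is transcendental, apart from finitely many points and the endpoints on finitely many rational lines.
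\end{abstract}

\section{Introduction}

A maximum likelihood estimate reduces an empirical distribution to a point of a statistical model. The distributions that are reduced to a given point $p$ form the logarithmic Voronoi cell at $p$. It is the Voronoi cell of $p$ for the Kullback--Leibler divergence. Euclidean Voronoi cells of varieties are always semialgebraic, and they often have curved algebraic boundaries \cite{CRSW}. We show that logarithmic cells behave in the opposite way: at a generic point of the model, an algebraic piece of the boundary has to be flat.

Alexandr and Heaton \cite{AH} defined these cells and proved that they are polytopes for several classes of models, including linear and toric models; see also \cite{A24,FSW}. They computed numerically a curved cell for a mixture of two binomial distributions, and asked whether the boundaries of cells are algebraic or transcendental. They also proposed studying singular points and models of bounded nonnegative rank.

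The closest earlier work is that of Alexandr \cite{A26}, who showed by two examples in the triangle that transcendence occurs. In the first, the cell at one rational point of a union of two lines is a segment with a transcendental endpoint. In the second, the cell at the singular point of a cuspidal cubic has a boundary branch that lies on no algebraic curve. Both proofs use the equations of the particular model. They do not say how common either phenomenon is, or whether a cell at a smooth point can fail to be semialgebraic. For transcendence of the estimates themselves in Gaussian mixtures, see \cite{ADS}.

\subsection*{Main results}

Our models are closed semialgebraic subsets of the open simplex, of any dimension. Theorem~\ref{thm:dichotomy} states that, for $p$ outside a nowhere dense semialgebraic subset of the model, every real-analytic hypersurface in the boundary of the cell is flat or transcendental. Such a cell is therefore semialgebraic only if it is a polytope. For curves no point has to be excluded, and the cusp theorem of \cite{A26} follows in a few lines (Example~\ref{ex:cusp}). For surfaces an exceptional set is necessary (Example~\ref{ex:ellipse}).

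We then show that the transcendental case is common at smooth points. Take a generic positive-dimensional complete intersection of at least two hypersurfaces of degree at least two. At a generic point of it, \emph{every} boundary piece that meets the open simplex is transcendental (Theorem~\ref{thm:ci}). We also find open sets of points with non-semialgebraic cells in two families from \cite{AH} (Theorem~\ref{thm:mixtures}). These are the $m\times k$ matrices of rank or nonnegative rank at most $r$, where $2\leq r<\min(m,k)$ and $(m-r)(k-r)\geq2$, and the Zariski closure of the mixtures of two binomial distributions with at least five trials.

The last result is arithmetic. For any model in the triangle defined over $\Q$, the positive algebraic data with more than one estimate lie on finitely many rational lines (Theorem~\ref{thm:arith}). For a curve, all but finitely many interior endpoints off these lines are thus transcendental. For the two lines of \cite{A26}, this extends the transcendence statement from one rational point of the model to all but finitely many algebraic points whose cells have an interior endpoint off the axis of symmetry. We do not determine the finitely many exceptions.

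\section{Preliminaries}

Write $\Delta=\Delta_{n-1}\subset\R^n$ for the closed probability simplex and $\Delta^\circ$ for its positive part. Products, quotients and logarithms of vectors are coordinatewise, and a dot denotes the standard inner product. A \textit{model} is a nonempty semialgebraic set $\M\subseteq\Delta^\circ$ that is closed in $\Delta^\circ$. With $\ell_u(p)=u\cdot\log p$, the \textit{logarithmic Voronoi cell} at $p\in\M$ is the compact convex set
$$
C(p)=\operatorname{logVor}_{\M}(p)=\{u\in\Delta:\ u\cdot\log(p/q)\geq0\text{ for all }q\in\M\}.
$$
In \cite{A26} a model may also contain points on the boundary of $\Delta$. Such points do not affect $C(p)\cap\Delta^\circ$.

An \textit{estimate} of $u\in\Delta^\circ$ is a maximizer of $\ell_u$ on $\M$. Superlevel sets of $\ell_u$ are compact in $\Delta^\circ$, locally uniformly in $u$. Hence estimates exist, and the estimates of data near $u$ lie near the set of estimates of $u$. We call $u\in\Delta^\circ$ a \textit{tie} if it has at least two estimates, and write $\T$ for the set of ties. The \textit{bisector} of two distinct points $p,q\in\Delta^\circ$ is the hyperplane $u\cdot\log(p/q)=0$. It contains neither $p$ nor $q$, by Gibbs' inequality:
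\begin{align}\label{eq:gibbs}
p\cdot\log(p/q)>0>q\cdot\log(p/q).
\end{align}

The boundary $\partial C(p)$ is taken in the affine span of $C(p)$. A \textit{boundary piece} is a nonempty connected real-analytic submanifold of codimension one in this span that is contained in $\partial C(p)$. It is \textit{flat} if it lies in a hyperplane of the span. As in \cite{A26}, it is \textit{transcendental} if it lies in no proper real algebraic subset of the span. In Section~\ref{sec:arith} we also use the arithmetic notion: a point is \textit{algebraic} if all its coordinates are algebraic numbers, and \textit{transcendental} if not.

We use the following standard facts \cite[Chapters 2 and 9]{BCR}. A semialgebraic set has a finite partition into Nash manifolds, each Nash diffeomorphic to an open cube. The partition can be made compatible with finitely many semialgebraic subsets, and chosen so that finitely many given semialgebraic maps are Nash of constant rank on each part. We fix such a partition of $\M$ that is a stratification. The strata that are open in $\M$ then have dense union. These constructions preserve the property of being \textit{defined over $\Q$}, that is, described by polynomials with rational coefficients. Real algebraic coefficients give the same class of sets.

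The set $\T$ and the family of cells are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. Definable sets have finite partitions into connected real-analytic manifolds, their dimensions obey the usual formula for fibers, and the finite members of a definable family have bounded cardinality \cite{vdD,vdDM}. Applying the last fact to extreme points shows that
\begin{align}\label{eq:vertices}
\text{the cells of $\M$ that are polytopes have a bounded number of vertices.}
\end{align}

A point $p\in\M$ is \textit{smooth} if $\M$ is a real-analytic manifold near $p$, say of dimension $d$. Let $T_p\subset\R^n$ be the tangent space of $\log\M$ at $\log p$. Then $p$ is critical for $\ell_u$ on $\M$ exactly when $u$ lies in the \textit{log-normal space} $T_p^\perp$. Set
$$
A_p=\{u\in T_p^\perp: u_1+\cdots+u_n=1\}.
$$
This affine space contains $p$ and has dimension $n-1-d$. The \textit{log-normal polytope} $A_p\cap\Delta$ contains $C(p)$. For $u\in A_p$, let $H_{p,u}$ be the Hessian of $\ell_u|_{\M}$ at $p$. It depends linearly on $u$. It is negative semidefinite for $u\in C(p)$, and negative definite for $u=p$, since $p$ is a nondegenerate maximum of $\ell_p$ on $\Delta^\circ$.

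\begin{lemma}\label{lem:interior}
Let $p$ be a smooth point. The affine span of $C(p)$ is $A_p$. A point $u\in C(p)$ lies in the relative interior if and only if $u\in\Delta^\circ\setminus\T$ and $H_{p,u}$ is negative definite. Moreover, $C(p')\to C(p)$ in the Hausdorff metric as $p'\to p$ in $\M$.
\end{lemma}

\begin{proof}
Suppose that $u\in C(p)$ satisfies the two conditions. In a chart around $p$ there is a ball on which $\ell_{u'}$ is strictly concave, and which contains all estimates of $u'$, for every $u'$ near $u$. Hence $u'\in C(p')$ whenever $(p',u')$ is near $(p,u)$ and $u'\in A_{p'}$. In particular $u$ is interior to $C(p)$ in $A_p$. This applies to $u=p$, so the span is $A_p$.

Conversely, a relative interior point has the form $(1-s)p+su'$ with $u'\in C(p)$ and $0\leq s<1$. It is therefore positive and has negative definite Hessian, and it is not a tie by \eqref{eq:gibbs}.

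Finally, limits of points of $C(p')$ lie in $C(p)$. Since $A_{p'}\to A_p$, the first paragraph shows that every relative interior point of $C(p)$ is such a limit.
\end{proof}

The estimate need not depend semialgebraically on the data, but there is a finite semialgebraic list of candidates.

\begin{lemma}\label{lem:selection}
There are semialgebraic maps $q_1,\dots,q_m:\Delta^\circ\to\M$ such that each $q_j(u)$ is a critical point of $\ell_u$ on its stratum, and every tie $u$ has two distinct estimates among the $q_j(u)$. If $\M$ is defined over $\Q$, the maps can be defined over $\Q$.
\end{lemma}

\begin{proof}
Let $X$ be the set of pairs $(u,q)\in\Delta^\circ\times\M$ such that $q$ is critical for $\ell_u$ on its stratum. It is semialgebraic, and its fiber over $u$ contains all estimates of $u$. Take a cylindrical decomposition of $X$, with the coordinates of $u$ first, compatible with the strata. A nonempty fiber of one part is a connected semialgebraic set of critical points in one stratum. It is connected by piecewise smooth paths, so $\ell_u$ is constant on it.

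For each part choose two semialgebraic sections over its projection, everywhere distinct if the fibers have positive dimension. Extend them to $\Delta^\circ$ by a fixed semialgebraic section of $X$. Two estimates of $u$ lie either in different parts or in one fiber of positive dimension. In both cases the sections give two distinct estimates.
\end{proof}

\section{The dichotomy}

In this section the model is arbitrary.

\begin{theorem}\label{thm:dichotomy}
For every model $\M$ there is a closed nowhere dense semialgebraic subset of $\M$, empty if $\dim\M\leq1$, such that the following holds for all $p\in\M$ outside it. Every boundary piece of $\operatorname{logVor}_{\M}(p)$ is flat or transcendental, and these conditions are equivalent:
\begin{enumerate}
\item[(i)] the cell is a polytope;
\item[(ii)] the cell is semialgebraic;
\item[(iii)] the cell has no transcendental boundary piece.
\end{enumerate}
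\end{theorem}

We first show that semialgebraic families of ties are flat, and then control the boundary points that are not ties. The next lemma is a form of the classical independence of logarithms of algebraic functions \cite{Ost}. Its proof uses monodromy, which Blakaj and Wolf \cite{BW} used in a similar way for level sets of the entropy.

\begin{lemma}\label{lem:monodromy}
Let $U$ be an open cube, and let $u:U\to\R^n$ and $z:U\to\R^n_{>0}$ be Nash maps with $u(t)\cdot\log z(t)=0$ for all $t$. Then $u(s)\cdot\log z(t)=0$ for all $s,t\in U$.
\end{lemma}

\begin{proof}
Restricting to the line through $s$ and $t$, we may assume that $U$ is an interval. It lifts to an arc in a compact connected Riemann surface $\Sigma$ on which all $u_i$ and $z_i$ are meromorphic. Let $P$ be the finite set of poles of the $u_i$ and zeros and poles of the $z_i$. The identity $\sum u_i\log z_i=0$ continues along every path in $\Sigma\setminus P$. A small loop around $x\in P$ changes $\log z_i$ by $2\pi\sqrt{-1}\operatorname{ord}_x z_i$. Hence $\sum_i u_i\operatorname{ord}_x z_i$ vanishes identically on $\Sigma$.

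In particular $\sum_i u_i(s)\operatorname{ord}_x z_i=0$ for all $x\in P$. So the harmonic function $\sum_i u_i(s)\log|z_i|$ on $\Sigma\setminus P$ is bounded. It extends harmonically to $\Sigma$ and is constant. It vanishes at $s$, and hence at $t$.
\end{proof}

\begin{proposition}\label{prop:flat}
Every semialgebraic set $Z\subseteq\T$ lies in finitely many bisectors of pairs of points of $\M$. If $Z\subseteq C(p)$, then each pair can be chosen to contain $p$.
\end{proposition}

\begin{proof}
After partitioning $Z$, we may assume that it is Nash diffeomorphic to a cube, that the maps $q_j$ of Lemma~\ref{lem:selection} are Nash on it, and that any two of them agree everywhere or nowhere. Consider the analytic functions $u\cdot\log(q_i(u)/q_j(u))$ for the pairs that agree nowhere. Their product vanishes on $Z$, so one of them vanishes identically. By Lemma~\ref{lem:monodromy}, $Z$ lies in the bisector of $q_i(u_0)$ and $q_j(u_0)$, for any $u_0\in Z$. If $Z\subseteq C(p)$, add the constant map $q_0=p$ and use only the pairs $(0,j)$.
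\end{proof}

The next proof adapts a classical argument from surface theory: if a principal curvature is constant along its curvature lines, then so is the corresponding focal point.

\begin{lemma}\label{lem:generic}
There is a closed nowhere dense semialgebraic set $E\subset\M$ such that every $p\in\M\setminus E$ is smooth, and $(\partial C(p)\cap\Delta^\circ)\setminus\T$ lies in a semialgebraic subset of $A_p$ of codimension at least two.
\end{lemma}

\begin{proof}
It suffices to treat one open stratum, of dimension $d$. The cases $d=0$ and $d=n-1$ follow from Lemma~\ref{lem:interior}, so let $1\leq d\leq n-2$. Parametrize the stratum by a Nash diffeomorphism $x\mapsto p(x)$ from a cube, and put $f(x,u)=u\cdot\log p(x)$. The derivatives of $f$ in $x$ are Nash functions, linear in $u$. The set
$$
\mathcal N=\{(x,u):u\in\Delta^\circ,\ f_x(x,u)=0\}
$$
is a Nash manifold of dimension $n-1$, with fibers $A_{p(x)}\cap\Delta^\circ$.

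Let $D\subseteq\mathcal N$ be the semialgebraic set where $f_{xx}$ is singular and $f_{xxx}(\xi,\xi,\xi)=0$ for all $\xi\in\ker f_{xx}$. If $u\in\partial C(p(x))\cap\Delta^\circ$ is not a tie, then $(x,u)\in D$. Indeed, the Hessian is singular by Lemma~\ref{lem:interior}, and the cubic term vanishes on its kernel because $x$ is a maximum. On each fiber, $\det f_{xx}$ is a polynomial that is nonzero at $u=p(x)$, so $\dim D\leq n-2$. Choose a semialgebraic set $R\subseteq D$ of dimension at most $n-3$ such that $D\setminus R$ is a Nash hypersurface of $\mathcal N$, possibly empty, on which $f_{xx}$ has locally constant rank.

We claim that $u$ is a tie whenever $(x,u)\in D\setminus R$ and $u\in C(p(x))$. Locally on $D\setminus R$, choose a smooth nonvanishing field $\xi\in\ker f_{xx}$. Differentiate $f_{xx}(\xi,\xi)=0$ along $D\setminus R$. The terms containing the derivative of $\xi$ vanish, so the linear form
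$$
\theta(\dot x,\dot u)=f_{xxx}(x,u)(\xi,\xi,\dot x)+f_{xx}(x,\dot u)(\xi,\xi)
$$
vanishes on the tangent space of $D\setminus R$. The vector $(0,p(x)-u)$ is tangent to $\mathcal N$, and $\theta$ takes the value $f_{xx}(x,p(x))(\xi,\xi)<0$ on it. Hence the tangent space of $D\setminus R$ is exactly the kernel of $\theta$ in the tangent space of $\mathcal N$.

Now $(\xi,0)$ is tangent to $\mathcal N$ because $f_{xx}\xi=0$, and $\theta(\xi,0)=0$ by the definition of $D$. Thus $(\xi,0)$ is a vector field on $D\setminus R$. Along an integral curve, $u$ is fixed and $x$ moves through critical points of $f(\cdot,u)$. These all have the same likelihood, which proves the claim.

So the boundary points in $\Delta^\circ$ that are not ties lie in the fibers $R_x$. The set of $x$ with $\dim R_x\geq n-2-d$ is semialgebraic of dimension at most $d-1$. Let $E$ be the closure in $\M$ of the union of the images of these sets and of the strata that are not open.
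\end{proof}

\begin{lemma}\label{lem:curves}
If $\dim\M\leq1$, then for every $p\in\M$ the set $(\partial C(p)\cap\Delta^\circ)\setminus\T$ lies in finitely many hyperplanes of the affine span $A$ of $C(p)$.
\end{lemma}

\begin{proof}
By the Newton--Puiseux theorem, a neighborhood of $p$ in $\M$ consists of $p$ and finitely many injective arcs $\gamma_k:[0,\varepsilon)\to\M$, analytic at $0$, with $\gamma_k(0)=p$. Expand
$$
u\cdot\log(\gamma_k(t)/p)=\sum_{j\geq1}c_{k,j}(u)t^j .
$$
By \eqref{eq:gibbs}, this series is nonzero for $u=p$. Let $c_k$ be the first of the linear forms $c_{k,j}$ that does not vanish identically on $A$.

Suppose that $u\in C(p)\cap\Delta^\circ$ is not a tie and that all $c_k(u)$ are nonzero. They are then negative. Hence $p$ maximizes $\ell_{u'}$ on a fixed neighborhood in $\M$, for all $u'\in A$ near $u$. For $u'$ close enough to $u$, this neighborhood contains all estimates of $u'$. So $u$ is a relative interior point.
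\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $p\notin E$, or let $p$ be arbitrary if $\dim\M\leq1$. Let $A$ be the affine span of $C(p)$; we may assume $\dim A\geq1$. By Lemmas~\ref{lem:generic} and~\ref{lem:curves}, $\partial C(p)\setminus\T$ lies in a closed set $Y\subset A$ that is a union of finitely many hyperplanes and a semialgebraic set of codimension at least two. Here the coordinate hyperplanes are included in $Y$.

Suppose that a boundary piece $B$ is not flat and lies in a proper algebraic subset $V$ of $A$. By analyticity, $B$ meets each hyperplane in a nowhere dense subset. So $B$ has a point outside $Y$ at which $V$ is a smooth hypersurface. Near this point $B$ and $V$ coincide. Hence a nonempty open subset of $B$ is semialgebraic and consists of ties. By Proposition~\ref{prop:flat}, it lies in finitely many bisectors that miss $p$, and so in finitely many hyperplanes of $A$. This contradiction proves the first assertion.

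Clearly (i) implies (ii). If (ii) holds, then $\partial C(p)$ is semialgebraic of dimension less than $\dim A$, which gives (iii). Assume (iii), and partition $\partial C(p)$ into finitely many connected analytic manifolds. Since $\partial C(p)$ is a topological sphere, those of top dimension have dense union. They are flat, so $\partial C(p)$ lies in a finite hyperplane arrangement. The compact convex set $C(p)$ is then a union of closed chambers of this arrangement, and hence a polytope.
\end{proof}

\begin{example}\label{ex:cusp}
The cusp of \cite{A26} is parametrized by $p(t)=(\tfrac13-\tfrac12t^2+\tfrac12t^3,\ \tfrac13-\tfrac12t^2-\tfrac12t^3,\ \tfrac13+t^2)$. For $p_0=p(0)$,
$$
\ell_u(p(t))-\ell_u(p_0)=\tfrac32(3u_3-1)t^2+\tfrac32(u_1-u_2)t^3+O(t^4).
$$
Let $U=\Delta_2^\circ\cap\{u_3<\tfrac13\}$. As in Lemma~\ref{lem:curves}, a point of $C(p_0)\cap U$ that is not a tie is interior to the cell in the plane. The points of $U$ with $u_1=u_2$ are of this kind, since for them $p_0$ is the unique maximizer on $\{p_3\geq\tfrac13\}$. The cubic term shows that the cell does not contain the closure of $U$. So its boundary meets $U$, and does so only in ties.

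Suppose that a boundary piece in $U$ is flat. A second estimate $q$ at one of its points is an estimate along the whole piece, because $u\cdot\log(p_0/q)$ is linear and nonnegative there. Then the line $A_q$ lies in the bisector of $p_0$ and $q$, contrary to $q\in A_q$. Hence all boundary pieces in $U$ are transcendental. This recovers \cite[Theorem~4.1]{A26}.
\end{example}

\begin{example}\label{ex:ellipse}
A smooth surface can have a cell bounded by an ellipse. Let $\M\subset\Delta_4^\circ$ consist of the positive points
$$
q=\tfrac15(1+s+x,\,1+s-x,\,1+t+y,\,1+t-y,\,1-2s-2t),\qquad s=10(x^2-y^2),\quad t=20xy,
$$
and let $p$ be the barycenter. The points of $A_p$ are $u=\tfrac15(1+\sigma,1+\sigma,1+\tau,1+\tau,1-2\sigma-2\tau)$. The quadratic part of $5(\ell_u(q)-\ell_u(p))$ in $(x,y)$ is
$$
Q_u=(6\sigma+4\tau)s+(4\sigma+6\tau)t-(1+\sigma)x^2-(1+\tau)y^2 .
$$
It is negative semidefinite exactly when
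$$
\sqrt{\bigl(60\sigma+40\tau-\tfrac{\sigma-\tau}2\bigr)^2+(40\sigma+60\tau)^2}\ \leq\ 1+\tfrac{\sigma+\tau}2 .
$$
This region contains $C(p)$. It is a filled ellipse inside the square $|\sigma|,|\tau|\leq\frac14$.

On $\M$ we have $-1<s<\frac32$, so $\log(1+s)\leq s-s^2/5$ and $(1+s)^{-2}\geq1-2s$. Therefore $\log((1+s)^2-x^2)\leq2s-x^2+2sx^2-\frac25s^2$, and likewise for $(t,y)$. Put $\rho=x^2+y^2$, so that $s^2+t^2=100\rho^2$. Using also $\log(1-2s-2t)\leq-2s-2t$, we get for $u$ in the ellipse
$$
5(\ell_u(q)-\ell_u(p))\leq Q_u+\tfrac54\cdot20\rho^2-\tfrac34\cdot40\rho^2\leq0 .
$$
So $C(p)$ is the filled ellipse, and the exceptional set in Theorem~\ref{thm:dichotomy} cannot be omitted.
\end{example}

\section{Complete intersections}

For generic equations in codimension at least two, the flat alternative disappears from the open simplex. Fix $c$ with $2\leq c\leq n-2$ and degrees $e_1,\dots,e_c\geq2$. Let $\mathcal F$ be the space of tuples $f=(f_1,\dots,f_c)$ of real polynomial functions on the hyperplane $\sum p_i=1$ with $\deg f_j\leq e_j$. Put $\M_f=\{p\in\Delta^\circ:f(p)=0\}$.

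\begin{theorem}\label{thm:ci}
There is a closed null set in $\mathcal F$ such that the following holds for every $f$ outside it with $\M_f\neq\emptyset$. For $p$ outside a nowhere dense semialgebraic subset of $\M_f$, every boundary piece of $\operatorname{logVor}_{\M_f}(p)$ that meets $\Delta^\circ$ is transcendental. Moreover, exactly one of the following holds:
\begin{enumerate}
\item[(a)] every $u\in\Delta^\circ$ has a unique estimate, and every cell equals its log-normal polytope;
\item[(b)] the cells at all points of a nonempty open subset of $\M_f$ are not semialgebraic.
\end{enumerate}
\end{theorem}

In case (a) the estimator is a continuous retraction of $\Delta^\circ$ onto $\M_f$. So (b) holds whenever $\M_f$ is not contractible, for instance when it is compact or disconnected.

\begin{proof}
There are three steps. We show that a flat piece forces a relation between two tangent spaces, count how often this relation can hold, and deduce the alternative. Put $d=n-1-c$ and $V=\{x\in\R^n:\sum x_i=0\}$. By Sard's theorem we may assume that $df_p:V\to\R^c$ is onto for all $p\in\M_f$; this excludes a semialgebraic subset of $\mathcal F$ of smaller dimension. Then $T_p=\{x/p:x\in\ker df_p\}$.

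\medskip
\noindent\textit{Flat pieces give special pairs.}
Call a pair of distinct points $p,q\in\M_f$ \textit{special} if
\begin{align}\label{eq:special}
T_q\subseteq T_p+\R v,\qquad\text{where } v=\log(q/p).
\end{align}
Let $p\notin E$, and let $B$ be a flat boundary piece of $C(p)$ that meets $\Delta^\circ$. By Lemma~\ref{lem:generic}, it contains a tie, with a second estimate $q$. The linear function $u\cdot v$ is nonpositive on $B$ and vanishes at that tie, so it vanishes on $B$. Hence $B\subseteq C(q)\subseteq T_q^\perp$. The linear span of $B$ has dimension $c$ and lies in $(T_p+\R v)^\perp$. The latter space also has dimension $c$, because $p\perp T_p$ and $p\cdot v\neq0$. So the two spaces are equal, and \eqref{eq:special} follows.

\medskip
\noindent\textit{Counting special pairs.}
Fix distinct $p,q\in\Delta^\circ$ and put $\delta=q-p$. The tuples vanishing at $p$ and $q$ form a subspace of codimension $2c$ in $\mathcal F$. Let $J$ be its image under the linear map $f\mapsto(P,Q)=(df_p,df_q)$. Take affine coordinates $(t,y)$ with $p=(0,0)$ and $q=(1,0)$. The quadrics $\alpha t(1-t)+(1-t)\,\beta\cdot y+t\,\beta'\cdot y$ show that $J$ contains all pairs with $P\delta+Q\delta=0$. Thus every $P$ occurs, and the fiber $J_P$ is invariant under adding any $Q'$ with $Q'\delta=0$.

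We claim that the pairs of surjective maps satisfying \eqref{eq:special} have codimension at least $cd$ in $J$. Since $T_q\perp q$ and $q\cdot v\neq0$, condition \eqref{eq:special} says that $T_q=(T_p+\R v)\cap q^\perp$. So $\ker Q$ must be a certain $d$-dimensional space $K_P\subset V$ determined by $P$. The condition $Q|_{K_P}=0$ has codimension at least $cd$ in $J_P$ if $\delta\notin K_P$, and at least $c(d-1)$ if $\delta\in K_P$.

In the second case, $\delta/q=\tau+\lambda v$ with $\tau\in T_p$. The equation $p\cdot\tau=0$ determines $\lambda$, and hence $\tau$, in terms of $p$ and $q$ alone. Moreover $\tau\neq0$. Indeed, $\delta_i/q_i=1-e^{-v_i}$, the quotient $(1-e^{-v_i})/v_i$ is less than $1$ for $v_i>0$ and greater than $1$ for $v_i<0$, and both signs occur. So $P$ annihilates the fixed nonzero vector $p\tau$, a condition of codimension $c$. This proves the claim.

The triples $(f,p,q)$ with $(p,q)$ special therefore form a definable set of dimension at most
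$$
2(n-1)+\dim\mathcal F-2c-cd=\dim\mathcal F-(c-2)d\leq\dim\mathcal F .
$$
So there are only finitely many special pairs unless $f$ lies in a definable set of smaller dimension. The closure of such a set is null. Add the points of the special pairs to $E$. The first assertion now follows from Theorem~\ref{thm:dichotomy}.

\medskip
\noindent\textit{The alternative.}
Suppose that there are no ties, and let $p\notin E$. The set $\partial C(p)\cap\Delta^\circ$ is open in a sphere of dimension $c-1$ and has dimension at most $c-2$, so it is empty. Hence $C(p)=A_p\cap\Delta$. By Lemma~\ref{lem:interior} this extends to all $p$, giving (a).

Suppose instead that some cell $C(p_0)$ contains a tie. The tie is a boundary point in $\Delta^\circ$, so $C(p_0)\neq A_{p_0}\cap\Delta$. By continuity, $C(p)\neq A_p\cap\Delta$ for all $p$ near $p_0$. These cells have boundary pieces that meet $\Delta^\circ$, and the pieces are transcendental when $p\notin E$. This gives (b).
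\end{proof}

\section{Mixture models}

Mixture models are far from generic, so they need a separate argument. We show that some of their cells are not polytopes, and then Theorem~\ref{thm:dichotomy} supplies the transcendence.

\begin{theorem}\label{thm:mixtures}
Each of the following models has a nonempty open set of smooth points whose logarithmic Voronoi cells have a transcendental boundary piece:
\begin{enumerate}
\item[(a)] the positive $m\times k$ probability matrices of rank at most $r$, and those of nonnegative rank at most $r$, where $2\leq r<\min(m,k)$ and $(m-r)(k-r)\geq2$;
\item[(b)] the intersection of $\Delta_N^\circ$ with the Zariski closure of the set of mixtures of two binomial distributions with $N\geq5$ trials.
\end{enumerate}
\end{theorem}

The numerical conditions are sharp. For $r=1$ the model is toric, and its cells are polytopes \cite{AH}. In the other excluded cases the cells at smooth points are segments or points. For $N=5$, the model in (b) is the one whose equations appear in \cite[Example~16]{AH}. We make no claim about the particular point computed there.

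The proof compares logarithmic and Euclidean cells near a point where the model is a cone.

\begin{lemma}\label{lem:cone}
Let $\Phi$ be an analytic diffeomorphism from a neighborhood of $0$ in $\R^{n-1}$ onto a neighborhood of $o=\Phi(0)\in\M$ in $\Delta^\circ$. Suppose that $\Phi^{-1}(\M)$ agrees near $0$ with a closed cone $\Omega$. Give $\R^{n-1}$ the Euclidean norm $|x|^2=\sum_i(d\Phi_0x)_i^2/o_i$. Suppose that, at some smooth point $b$ of $\Omega$, the Euclidean Voronoi cell of $\Omega$ is bounded and is not a polytope. Then $\M$ has a nonempty open set of smooth points whose cells have a transcendental boundary piece.
\end{lemma}

\begin{proof}
Let $W$ be the normal space of $\Omega$ at $b$, and write the Euclidean cell as $b+K$. Then $K$ is a convex body in $W$ with $0$ in its interior. For small $\varepsilon>0$, the point $p_\varepsilon=\Phi(\varepsilon b)$ is smooth. For $w\in W$, let $\delta_\varepsilon(w)\in\R^n$ be the vector with coordinate sum zero such that
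$$
\delta_\varepsilon(w)\cdot\bigl((d\Phi_{\varepsilon b}\,x)/p_\varepsilon\bigr)=\langle w,x\rangle\qquad\text{for all }x\in\R^{n-1}.
$$
Then $u_\varepsilon(w)=p_\varepsilon+\varepsilon\delta_\varepsilon(w)$ is an affine isomorphism from $W$ onto $A_{p_\varepsilon}$. Let $K_\varepsilon\subset W$ be the preimage of $C(p_\varepsilon)$. We show that $K_\varepsilon\to K$.

Fix $w$, write $u=u_\varepsilon(w)$, and set $G_\varepsilon(x)=\varepsilon^{-2}\bigl(\ell_u(p_\varepsilon)-\ell_u(\Phi(\varepsilon x))\bigr)$. We have $\Phi(\varepsilon x)=p_\varepsilon+\varepsilon\eta$, where $\eta$ is analytic in $(\varepsilon,x)$, has coordinate sum zero, and equals $d\Phi_0(x-b)$ at $\varepsilon=0$. Expanding the logarithms shows that $G_\varepsilon(x)$ extends analytically to $\varepsilon=0$, with
$$
G_0(x)=\tfrac12|x-b|^2-\langle w,x-b\rangle=\tfrac12\bigl(|b+w-x|^2-|w|^2\bigr).
$$
If $w\notin K$, then $G_0(x)<0$ for some $x\in\Omega$, and so $w\notin K_\varepsilon$ for small $\varepsilon$.

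Now let $w\in sK$ with $0\leq s<1$. Then $G_0(x)\geq\frac{1-s}2|x-b|^2$ on $\Omega$. By Pinsker's inequality, an estimate $q$ of $u$ satisfies
$$
\tfrac12\|u-q\|_1^2\leq u\cdot\log(u/q)\leq u\cdot\log(u/p_\varepsilon)=O(\varepsilon^2).
$$
So $q=\Phi(\varepsilon x)$ with $x$ in a fixed compact subset of $\Omega$. On this subset $G_\varepsilon\geq0$ for small $\varepsilon$. Away from $b$ this follows from uniform convergence. Near $b$ it follows from $C^2$ convergence, since $b$ is a critical point of $G_\varepsilon|_\Omega$ with value $0$. Thus $w\in K_\varepsilon$.

It follows that the gauge functions of the $K_\varepsilon$ converge pointwise to that of $K$. They are convex, so they converge uniformly on the unit sphere, and $K_\varepsilon\to K$ in the Hausdorff metric. A limit of polytopes with a bounded number of vertices is a polytope. By \eqref{eq:vertices}, $C(p_\varepsilon)$ is therefore not a polytope for small $\varepsilon$. For the same reason, Lemma~\ref{lem:interior} shows that $C(p)$ is not a polytope for $p$ near $p_\varepsilon$. Remove the exceptional set of Theorem~\ref{thm:dichotomy} from this neighborhood.
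\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
We check the hypotheses of Lemma~\ref{lem:cone} for each family.

\medskip
\noindent\textit{Matrices of bounded rank.}
Let $o$ be the uniform matrix. The two models in (a) agree near $o$. Indeed, the normalized columns of a nearby matrix of rank at most $r$ are close to the barycenter of $\Delta_{m-1}$ and span an affine space of dimension less than $r$. They therefore lie in a small simplex with at most $r$ vertices inside $\Delta_{m-1}$.

Choose orthonormal bases of $\R^m$ and $\R^k$ whose first vectors have equal positive entries, and put $\alpha=1/\sqrt{mk}$. In these bases define
$$
\Phi(x,y,Y)=\begin{pmatrix}\alpha&x^T\\ y&Y+yx^T/\alpha\end{pmatrix}.
$$
Then $\Omega=\{\operatorname{rank}Y\leq r-1\}$, and the norm is a multiple of the Frobenius norm. Take $b=(0,0,Y_0)$ with $Y_0$ of rank $r-1\geq1$. By the Eckart--Young theorem, the Euclidean cell at $b$ is a ball for the spectral norm on $(m-r)\times(k-r)$ matrices; see \cite[Section~3]{CRSW}. Two entries in one row or column cut out a round disk, so this ball is not a polytope.

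\medskip
\noindent\textit{Binomial mixtures.}
Let $\pi(s)$ be the binomial distribution with success probability $(1+s)/2$, and let $o=\pi(0)$. There are linear coordinates $\mu_0,\dots,\mu_N$ on $\R^{N+1}$ with $\mu_j(\pi(s))=s^j$, and $\mu_0$ is the coordinate sum. The identity $\sum_i\pi_i(s)\pi_i(s')/o_i=(1+ss')^N$ shows that $\sum_i p_i^2/o_i=\sum_j\binom Nj\mu_j(p)^2$ for all $p\in\R^{N+1}$. On $\mu_0=1$ we use the Boolean cumulants $x_1,\dots,x_N$ as coordinates. They are defined by
$$
\Bigl(\sum_{j=0}^N\mu_jz^j\Bigr)^{-1}\equiv1-\sum_{j=1}^Nx_jz^j\pmod{z^{N+1}}.
$$
The use of cumulants to simplify secant varieties is known; see \cite{MOZ}. This change of coordinates is a polynomial automorphism whose linear part is the identity. After scaling, the norm is thus $\sum c_jx_j^2$ with $c_j=\binom Nj/\binom N2$.

For the mixture $\lambda\pi(s_1)+(1-\lambda)\pi(s_2)$, the left side above is
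$$
\frac{(1-s_1z)(1-s_2z)}{1-\alpha z}=1-x_1z-\frac{\beta z^2}{1-\alpha z},
$$
where $\alpha=\lambda s_2+(1-\lambda)s_1$, $x_1=s_1+s_2-\alpha$ and $\beta=x_1\alpha-s_1s_2$. These three parameters are algebraically independent. So $\Omega$ is the closure of the set of points $(x_1,\beta,\beta\alpha,\dots,\beta\alpha^{N-2})$, the product of a line and the cone over a rational normal curve.

Take $b=(0,1,0,\dots,0)$. The normal space has coordinates $w_4,\dots,w_N$. Put $y_j=c_jw_j$. Projecting $b+w$ onto the lines of the cone shows that the Euclidean cell is given by
$$
\Bigl|1+\sum_{j=4}^Ny_j\alpha^{j-2}\Bigr|\leq R(\alpha):=\Bigl(\sum_{j=2}^Nc_j\alpha^{2j-4}\Bigr)^{1/2}\qquad\text{for all }\alpha\in\R.
$$
This set is bounded. Its section $K'$ by the $(y_4,y_5)$-plane contains $0$ in its interior and is given by
\begin{align}\label{eq:section}
-g_-(\alpha)\leq y_4+y_5\alpha\leq g_+(\alpha)\quad\text{for all }\alpha\in\R,\qquad g_\pm(\alpha)=\frac{R(\alpha)\mp1}{\alpha^2}.
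\end{align}
Here $g_+$ is analytic on $\R$, while $g_-$ is analytic off $0$ and tends to $+\infty$ at $0$.

For $N\geq6$, both functions grow faster than linearly. For $N=5$, both equal $\sqrt{c_5}\,|\alpha|+o(1)$ at infinity, so $|y_5|\leq\sqrt{c_5}$ on $K'$, with equality only if $y_4=0$. Hence, at every point of $K'$ with at most two exceptions, the inequalities \eqref{eq:section} for large $|\alpha|$ persist under small perturbations. By compactness, at every nonexceptional boundary point one of them is an equality at some finite $\alpha$. Differentiating in $\alpha$ gives $y_5=g_+'(\alpha)$ or $y_5=-g_-'(\alpha)$, respectively. So the corresponding supporting line meets $K'$ in a single point. Thus $K'$ has no edges, and the Euclidean cell is not a polytope.
\end{proof}

\section{Endpoints in the triangle}\label{sec:arith}

At smooth points of a curve in $\Delta_2$ the cells are segments, and the question becomes arithmetic. A \textit{rational line} is a line $a\cdot u=0$ with $a\in\Z^3\setminus\{0\}$.

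\begin{theorem}\label{thm:arith}
Let $\M\subseteq\Delta_2^\circ$ be a model defined over $\Q$. Then the algebraic ties lie on finitely many rational lines. All but finitely many of them lie on a finite union $S$ of segments of these lines with $S\subseteq\T$. If $\dim\M=1$, then all but finitely many of the points of $\Delta_2^\circ\setminus S$ that are endpoints of one-dimensional cells are transcendental.
\end{theorem}

Algebraic points are dense in a segment of a rational line, so $S$ cannot be omitted. Such segments arise, for instance, on an axis of symmetry of the model.

We will use two results from Diophantine geometry. For a number $\lambda$ and an integer vector $a$, write $\lambda^a=(\lambda^{a_1},\lambda^{a_2},\dots)$. For a vector $z$, write $z^a$ for the monomial $\prod z_i^{a_i}$.

\begin{theorem}[Baker {\cite[Theorem~2.1]{Baker}}]\label{thm:baker}
Logarithms of nonzero algebraic numbers that are linearly independent over $\Q$ are linearly independent over $\overline\Q$.
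\end{theorem}

\begin{theorem}[Amoroso--Sombra--Zannier {\cite[Theorem~1.1]{ASZ}}]\label{thm:asz}
Let $N\geq1$ and $\gamma_0,\dots,\gamma_N\in\overline\Q$. There is a finite set of integer matrices with $N$ rows, each of which can be completed to a matrix in $\mathrm{SL}_N(\Z)$, with the following property. Suppose that $e\in\Z^N$ and that $\gamma_0+\sum\gamma_jt^{e_j}$ is nonzero and has a multiple root $\lambda\in\overline\Q^\times$ that is not a root of unity. Then $e=B\theta$ for one of these matrices $B$, with rows $b_1,\dots,b_N$, and an integer vector $\theta$, and the Laurent polynomial $F_B(y)=\gamma_0+\sum\gamma_jy^{b_j}$ has a multiple factor that vanishes at $\lambda^\theta$.
\end{theorem}

\begin{lemma}\label{lem:tangent}
Let $G$ be a nonzero squarefree Laurent polynomial over $\overline\Q$ in $k\geq2$ variables. Consider the vectors $a\in\Z^k$ for which $G(t^a)$ and its derivative vanish at some $\lambda\in\overline\Q^\times$ that is not a root of unity. These vectors lie in finitely many proper rational subspaces.
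\end{lemma}

\begin{proof}
We may assume that $G$ is not a monomial. After multiplying by a monomial, write $G=\gamma_0+\sum_{j=1}^N\gamma_jx^{m_j}$ with $0,m_1,\dots,m_N$ distinct. Let $A$ be the matrix with rows $m_j$. Outside finitely many rational hyperplanes, the numbers $0,m_1\cdot a,\dots,m_N\cdot a$ are distinct, and Theorem~\ref{thm:asz} applies to $e=Aa$.

If $\operatorname{im}A\not\subseteq\operatorname{im}B$, then $a$ lies in the proper subspace $A^{-1}(\operatorname{im}B)$. Otherwise $A=BQ$ for an integer matrix $Q$, because the columns of $B$ extend to a basis of $\Z^N$, and then $\theta=Qa$. Thus $G$ is the pullback of $F_B$ under the monomial map given by $Q$. The multiple factor pulls back to a Laurent polynomial whose square divides $G$. It vanishes at $\lambda^a$, so it is not a unit. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
By Lemma~\ref{lem:selection}, it is enough to fix a map $z=q_i/q_j$ and consider the algebraic points $u\in\Delta_2^\circ$ with
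$$
\log z(u)\neq0,\qquad u\cdot\log z(u)=0 .
$$
The graph of each coordinate of $z$ is described by signs of finitely many polynomials $P(u,Y)$ with integer coefficients. Its fibers are single points. So for each $u$, the coordinate is a root of one of the polynomials $P(u,\cdot)$ that is not identically zero. In particular, $z(u)$ is algebraic.

Let $\rho$ be the dimension of the $\Q$-span of the three numbers $\log z_l(u)$. Expressing them in a basis chosen among them gives $\log z(u)=\sum_{l=1}^\rho\Lambda_la_l$ with independent vectors $a_l\in\Q^3$. Theorem~\ref{thm:baker} gives $u\cdot a_l=0$ for all $l$. Hence $\rho$ is $1$ or $2$, and we treat the two cases separately.

\medskip
\noindent\textit{Rank two.}
Here $u$ is proportional to a primitive vector $w\in\Z_{>0}^3$. Writing $z=z(u)$, we have $\{b\in\Z^3:z^b=1\}=\Z w$. Say that $N=w_3$ is the largest entry of $w$. We bound $N$ by the principle that multiplicatively dependent numbers satisfy a small relation \cite{LvdP}.

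Let $h$ be the absolute logarithmic Weil height \cite[Chapter~1]{BG}. The polynomials $P$ show that $\Q(z)$ has bounded degree and that $H:=h(z_1)+h(z_2)=O(1+\log N)$. By the theorems of Northcott and Kronecker, there is $\eta>0$, independent of $u$, such that $1$ is the only positive element of $\Q(z)$ of height less than $\eta$.

Put $Q=\lfloor H/\eta\rfloor+1$. Dirichlet's approximation theorem gives $b\in\Z^3$ with $1\leq b_3\leq Q^2$ and $|b_3w_l/N-b_l|\leq1/Q$ for $l=1,2$. Then
$$
N\,h(z^b)=h\bigl(z^{Nb-b_3w}\bigr)\leq NH/Q<N\eta .
$$
So $z^b=1$, and $b$ is an integer multiple of $w$. Hence $N\leq Q^2=O((1+\log N)^2)$. This leaves finitely many points $u$, all rational.

\medskip
\noindent\textit{Rank one.}
Here
\begin{align}\label{eq:rankone}
z(u)=\lambda^a,\qquad a\cdot u=0,
\end{align}
with $a\in\Z^3\setminus\{0\}$ and $\lambda\neq1$ positive and algebraic. Let $\Sigma$ be the set of these points $u$. For a rational subspace $L\subseteq\R^3$, let $Z_L=\{u\in\Delta_2^\circ:\log z(u)\in L\}$. This set is given by monomial equations in $z(u)$, so it is semialgebraic and defined over $\Q$. We prove by induction on $k=\dim L$ that $\Sigma\cap Z_L$ lies on finitely many rational lines. The case $L=\R^3$ is the one we need.

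The points orthogonal to a nonzero $L$ lie on one rational line. This settles $k=1$, and for $k=0$ the set is empty. Let $k\geq2$, and consider only points $u\not\perp L$. Partition $Z_L$ into finitely many Nash manifolds $Z$, defined over $\Q$, on which $q_i$ and $q_j$ are Nash maps into single strata and $z$ has constant rank $s$. Since $q_i(u)$ and $q_j(u)$ are critical for $\ell_u$ on their strata,
$$
u\cdot d\log z=0\qquad\text{on }Z.
$$
For $u\in\Sigma\cap Z$, the hyperplane $L\cap u^\perp$ of $L$ therefore contains both $a$ and the image of $d\log z$. In particular $s\leq k-1$.

Use a basis of $L\cap\Z^3$ to identify the subtorus with Lie algebra $L$ with a $k$-dimensional torus. The Zariski closure of $z(Z)$ in this torus has dimension $s$ and is defined over $\overline\Q$. If $s=k-1$, let $G$ be a nonzero squarefree Laurent polynomial over $\overline\Q$ that vanishes on it. The image of $d\log z$ is all of $L\cap u^\perp$, so it contains $a$. Thus the curve $t\mapsto t^a$ is tangent to $z|_Z$ at $t=\lambda$. If $s\leq k-2$, let $G$ be a product of two coprime squarefree Laurent polynomials over $\overline\Q$ that vanish on $z(Z)$.

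In both cases $G$ depends only on $Z$, and $G(t^a)$ vanishes at $\lambda$ together with its derivative. By Lemma~\ref{lem:tangent}, $a$ lies in one of finitely many proper rational subspaces $L'\subset L$. By \eqref{eq:rankone}, $u\in Z_{L'}$, and the induction hypothesis applies.

\medskip
\noindent\textit{Conclusion.}
We have shown that the algebraic ties lie on finitely many rational lines. Since $\T$ is definable, it meets each of these lines in finitely many points and segments. Let $S$ be the union of the segments. If $\dim\M=1$, the set $E$ of Lemma~\ref{lem:generic} is finite. For $p\notin E$, that lemma shows that every endpoint in $\Delta_2^\circ$ of a one-dimensional cell $C(p)$ is a tie. The last assertion follows.
\end{proof}

\begin{example}
Let $\M$ be the union of the lines $p_2=\frac13$ and $p_1=\frac13$ in $\Delta_2^\circ$. Put $\alpha=u_1/u_3$ and $\beta=u_2/u_3$. Following the computation in \cite[Section~3]{A26}, the maxima of $\ell_u+\log3$ on the two lines are $u_3K(\alpha)$ and $u_3K(\beta)$, where
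$$
K(r)=r\log\frac{2r}{r+1}+\log\frac2{r+1},\qquad K'(r)=\log\frac{2r}{r+1}.
$$
So the ties off the axis $\alpha=\beta$ form the graph of an analytic function $\iota:(0,1)\to(1,\infty)$, together with its mirror image. Since $\iota'(\alpha)=K'(\alpha)/K'(\iota(\alpha))\to-\infty$ as $\alpha\to0$, this graph contains no segment. By Theorem~\ref{thm:arith}, the equation $K(\alpha)=K(\beta)$ has only finitely many solutions in distinct positive algebraic numbers.

Hence, for all but finitely many points of $\M$, every endpoint of the cell that lies in $\Delta_2^\circ$ and off the axis $u_1=u_2$ is transcendental. The endpoint found in \cite[Theorem~3.1]{A26} is the one with $\alpha=2$, and that theorem shows that it is not among the exceptions.
\end{example}

\begin{thebibliography}{99}

\bibitem{A24} Y.~Alexandr. Logarithmic Voronoi polytopes for discrete linear models. \emph{Algebraic Statistics}, 15(1):1--13, 2024.

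\bibitem{A26} Y.~Alexandr. Boundaries of logarithmic Voronoi cells can be transcendental. arXiv:2608.18434, 2026.

\bibitem{AH} Y.~Alexandr and A.~Heaton. Logarithmic Voronoi cells. \emph{Algebraic Statistics}, 12(1):75--95, 2021. Numbering as in arXiv:2006.09431.

\bibitem{ADS} C.~Am\'endola, M.~Drton, and B.~Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. In \emph{MACIS 2015}, Lecture Notes in Computer Science 9582, pages 579--590. Springer, 2016.

\bibitem{ASZ} F.~Amoroso, M.~Sombra, and U.~Zannier. Unlikely intersections and multiple roots of sparse polynomials. \emph{Mathematische Zeitschrift}, 2017. Numbering as in arXiv:1412.8059.

\bibitem{Baker} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{BW} V.~Blakaj and M.~M.~Wolf. Transcendental properties of entropy-constrained sets. \emph{Annales Henri Poincar\'e}, 24:349--362, 2023.

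\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BG} E.~Bombieri and W.~Gubler. \emph{Heights in Diophantine Geometry}. Cambridge University Press, 2006.

\bibitem{CRSW} D.~Cifuentes, K.~Ranestad, B.~Sturmfels, and M.~Weinstein. Voronoi cells of varieties. \emph{Journal of Symbolic Computation}, 109:351--366, 2022. Numbering as in arXiv:1811.08395.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{vdDM} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel Journal of Mathematics}, 85:19--56, 1994.

\bibitem{FSW} H.~Friedman, B.~Sturmfels, and M.~Wiesmann. Squared linear models. \emph{SIAM Journal on Applied Algebra and Geometry}, 10(2):153--173, 2026.

\bibitem{LvdP} J.~H.~Loxton and A.~J.~van der Poorten. Multiplicative dependence in number fields. \emph{Acta Arithmetica}, 42:291--302, 1983.

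\bibitem{MOZ} M.~Micha{\l}ek, L.~Oeding, and P.~Zwiernik. Secant cumulants and toric geometry. \emph{International Mathematics Research Notices}, 2015(12):4019--4063, 2015.

\bibitem{Ost} A.~Ostrowski. Sur les relations alg\'ebriques entre les int\'egrales ind\'efinies. \emph{Acta Mathematica}, 78:315--318, 1946.

\end{thebibliography}

\end{document}
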